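# Sampling Negative Mixture Models in Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative parameters can make probabilistic circuits (PCs) exponentially smaller, but they remove the latent variables used for ancestral sampling. Such models are therefore usually sampled one variable at a time. We prove that this is unnecessary. Over finite domains, every structured-decomposable circuit that computes a distribution can be sampled exactly in polylogarithmic expected depth and polynomial expected work, with unit-cost arithmetic and whatever the signs of its parameters. On balanced region graphs, the work is near-linear in the circuit size.

This follows from a theorem about arbitrary discrete distributions accessed through conditional marginals. Given a balanced binary tree over $n$ variables, let $I$ be the expected largest pointwise mutual information between a region of the tree and its complement. Then $O((I+\log n)\log^3 n)$ expected rounds of $O(n)$ queries produce an exact sample. Circuits of width $r$ have $I\le\ln(2nr)$. The best previous bound we know of for such circuits is the general one of $\tilde O(\sqrt n)$ rounds.

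## 1 INTRODUCTION

A mixture with non-negative weights is easy to sample: one picks a component and draws from it. A deep monotonic PC repeats this choice from the root downwards and visits disjoint sets of variables independently. On a balanced region graph, all $n$ variables are generated in $O(\log n)$ parallel stages.

Loconte et al. [2023] introduced squared circuits with negative parameters and proved that they can be exponentially smaller than structured monotonic PCs. However, their sum units no longer describe random choices, and that work leaves efficient sampling as an open direction. The standard method draws $X_1$, then $X_2$ given $X_1$, and so on. It takes $n$ sequential steps, as does the usual sampler for tensor networks [Ferris and Vidal, 2012].

Tractable marginalization alone cannot remove this bottleneck. With queries to conditional marginals, every distribution can be sampled in $\tilde O(\sqrt n)$ rounds [Anari et al., 2025]. But if only polynomially many queries are allowed, $\tilde\Omega(n^{1/3})$ rounds are necessary in general [Anari et al., 2024].

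We show that, up to logarithmic factors, the number of rounds is at most the *information that a region shares with its complement* (Theorem 3.1). In our sampler, the two halves of a region propose values independently, and the region corrects their proposals. Corrections discard work, but their number is controlled by an information budget that cannot be spent twice.

A circuit's width bounds this budget regardless of signs. We obtain an exact sampler of polylogarithmic expected depth for all structured-decomposable PCs over finite domains (Theorem 4.1). These include squared circuits, Born machines, and circuits that are non-negative without any certificate of this fact.

## 2 SAMPLING WITHOUT LATENT VARIABLES

Let $p$ be a distribution over $\mathbf X=(X_1,\dots,X_n)$, where $n\ge2$ and each variable takes at most $d$ values. For a partial assignment $\mathbf z$, we write $p(\mathbf z)$ for its marginal probability. A *query* $(i,\mathbf z)$ returns the distribution $p(X_i\mid\mathbf z)$, or an arbitrary distribution if $p(\mathbf z)=0$. A *round* is a batch of simultaneous queries.

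For explicit models, *work* counts arithmetic operations, comparisons and uniform random draws at unit cost. *Depth* is parallel time.

**Two obstacles.** One could try to recover latent variables by converting a squared circuit into a structured monotonic one. This can require size $2^{\Omega(n)}$ [Loconte et al., 2023, Theorem 3.1]. One could instead fix the random seed of the sequential sampler and compute its output in parallel. Unless $\mathsf P=\mathsf{NC}$, this cannot be done for all seeds, even for shallow models.

**Proposition 2.1.** Given a squared mixture of factorized components over Boolean variables, computing the output of autoregressive inverse transform sampling on the seed $(1/2,\dots,1/2)$ is $\mathsf P$-hard.

The proof is in Appendix B.4. Our sampler avoids both obstacles by fixing variables in an order that depends on the values drawn.

## 3 SAMPLING BY SWEEPING A REGION TREE

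A *region tree* $\mathcal R$ is a binary tree whose leaves are the variables, numbered from left to right. We identify a node $v$ with the set of variables below it and call it a *region*. Its children are $v'$ and $v''$, and its complement is $\bar v$. The restriction of an assignment $\mathbf z$ to $v$ is $\mathbf z_v$.

**Definition 3.1** (Information width)**.** For $p(\mathbf x)>0$, let

$$\iota_v(\mathbf x)=\ln\frac{p(\mathbf x)}{p(\mathbf x_v)\,p(\mathbf x_{\bar v})},\qquad \iota(\mathbf x)=\max_{v\in\mathcal R}\iota_v(\mathbf x).$$

The *information width* of $p$ on $\mathcal R$ is $I=\mathbb E_p[\iota(\mathbf X)]$.

The root gives $\iota\ge0$. The mean of $\iota_v$ is the Shannon mutual information $\mathrm{MI}(\mathbf X_v;\mathbf X_{\bar v})$.

**The sampler.** Algorithm 1 maintains a partial assignment $\mathbf z$ and calls the unassigned variables *free*. Each bottom-up *sweep* extends $\mathbf z$. Every region conditions only on the part of $\mathbf z$ within its own scope.

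> **Algorithm 1** sample$(p,\mathcal R)$
>
> 1. Let $\mathbf z$ be the empty assignment.
> 2. While some variable is free, extend $\mathbf z$ by sweep$(\mathrm{root},\mathbf z)$.
> 3. Return $\mathbf z$.
>
> **Procedure** sweep$(v,\mathbf z)$
>
> 1. If $v=\{X_i\}$, return a draw from $p(X_i)$ when $X_i$ is free, and the empty list otherwise.
> 2. Run sweep$(v',\mathbf z)$ and sweep$(v'',\mathbf z)$ independently and in parallel. Concatenate their outputs into a *draft* $\mathbf w$.
> 3. Let $P=p(\mathbf X_v\mid\mathbf z_v)$ and $Q=p(\mathbf X_{v'}\mid\mathbf z_{v'})\otimes p(\mathbf X_{v''}\mid\mathbf z_{v''})$.
> 4. Return verify$(\mathbf w,P,Q)$.

The last step is the *block verification* rule of Sun et al. [2025], recalled in Algorithm 2. It either keeps the whole draft, or keeps a prefix and redraws the next value.

> **Algorithm 2** verify$(\mathbf w,P,Q)$
>
> **Input:** values $w_1,\dots,w_m$ of variables $X_{i_1},\dots,X_{i_m}$.
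>
> 1. For all $0\le k<m$, query the conditionals $P_k$ and $Q_k$ of $X_{i_{k+1}}$ given $\mathbf w_{\le k}$.
> 2. Set $s_0=1$ and $s_{k+1}=\min\{1,\ s_kP_k(w_{k+1})/Q_k(w_{k+1})\}$.
> 3. Set $\mu_k=\sum_a(s_kP_k(a)-Q_k(a))_+$.
> 4. Independently mark each $k<m$ with probability $\mu_k/(\mu_k+1-s_k)$, where $0/0=1$, and mark $m$ with probability $s_m$.
> 5. Let $k$ be the last marked index. If $k=m$, return $\mathbf w$. Otherwise, return $\mathbf w_{\le k}$ followed by a value $a$ of $X_{i_{k+1}}$ drawn with probability $(s_kP_k(a)-Q_k(a))_+/\mu_k$.

Regions at the same depth are disjoint and are processed together. On a tree of height $h$, a sweep thus takes at most $h+1$ rounds of at most $2n$ queries each.

**Theorem 3.1** (Parallel sampling)**.** For every distribution $p$ over a finite domain and every region tree of height $h$, Algorithm 1 returns an exact sample $\mathbf X\sim p$. Let $T$ be its number of sweeps. The following bounds hold with absolute constants.

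1. $\mathbb E[T]=O(h^2(I+\log n))$.
2. For every $\delta\in(0,1)$, with probability at least $1-\delta$ we have $T=O(h^2(\iota(\mathbf X)+\log(n/\delta)))$.
3. Each given variable is fixed after $O(1+h^2\max_v\mathrm{MI}(\mathbf X_v;\mathbf X_{\bar v}))$ sweeps in expectation.

In particular, if $h=O(\log n)$, the expected number of rounds is $O((I+\log n)\log^3n)$.

The proof is in Appendices B.1 and B.2. We first show that a sweep has the same law as a process that *reads* part of a hidden sample from $p$. In that process, a region stops reading once the pointwise mutual information between the revealed parts of its halves has risen by an exponential random amount. We then charge these stops to one martingale per region, which runs across all sweeps. A variable is delayed only by its own ancestors, so the costs add along one path of the tree.

The algorithm does not need to know $I$. Some polynomial dependence on $I$ is unavoidable. Indeed, $\iota(\mathbf x)\le-\ln p(\mathbf x)$ gives $I\le n\ln2$ for Boolean variables, so a bound of $I^{\alpha}\operatorname{polylog}n$ rounds with $\alpha<1/3$ would contradict the lower bound of Anari et al. [2024].

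## 4 SAMPLING NON-MONOTONIC CIRCUITS

We use tensorized structured-decomposable circuits (Definition A.1), whose *width* is the largest number of values that a region passes to its parent. A circuit of width $r$ has rank at most $r$ across each cut $(v,\bar v)$. Monotonic circuits are limited by the *non-negative* rank of these communication matrices. Information width is bounded in terms of their ordinary rank.

**Proposition 4.1** (Rank bounds information)**.** If the matrix $p(\mathbf x_v,\mathbf x_{\bar v})$ has rank at most $r$ for every region $v$, then $I\le\ln(2nr)$.

Moreover, a constant number of passes through the circuit answers all queries of a round.

**Theorem 4.1** (Exact sampling from circuits)**.** Let $c$ be a tensorized structured-decomposable circuit of width $r$ over finite domains, with real or complex parameters. Suppose it computes a non-negative function that is not identically zero. Set $s=|c|$ if its region tree has height $O(\log n)$, and $s=r|c|+nr^3$ in general. Then the distribution proportional to $c$ can be sampled exactly with

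$$\text{expected work } O(s\log^3n\,\log s)\qquad\text{and}\qquad\text{expected depth } O(\log^4n\,\log^2s).$$

Both results are proved in Appendix B.3.

**Squared circuits.** The square of a circuit of width $k$ is a structured circuit of width $k^2$. On a balanced tree, one sample therefore costs $O(\log^3n\log(nk))$ expected passes through the squared circuit, each comparable to computing the partition function. The theorem also covers sums of compatible squares [Loconte et al., 2025]. Evidence is handled by zeroing entries of the input tables. For a positive mixture of PCs on different region trees, one first draws the component.

**Quantum models.** The same argument applies to several measurement distributions.

**Corollary 4.1.** The following can be sampled exactly, with the stated expected costs.

1. A matrix product state or binary tree tensor network of bond dimension $\chi$, measured in a fixed product basis: depth $\operatorname{polylog}(n\chi d)$ and work $n\operatorname{poly}(\chi,d,\log n)$.
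2. The output of a depth-$D$ nearest-neighbor quantum circuit on a line of $n$ qubits, started in a product state: depth $\operatorname{poly}(D,\log n)$ and work $n2^{O(D)}\operatorname{polylog}n$.
3. The record of a given sequence of $n$ two-outcome quantum instruments acting on a given $m$-qubit state: depth $\operatorname{poly}(m,\log n)$ and work $n2^{O(m)}\operatorname{polylog}n$.

*Proof.* The first distribution is a squared circuit of width $\operatorname{poly}(\chi,d)$. For the second, expand each two-qubit gate as a sum of four tensor products, which gives a matrix product state with $\chi\le4^D$. The third is a product of $4^m\times4^m$ matrices, one per outcome, applied to the initial density matrix and followed by the trace. Apply Theorem 4.1. □

## 5 CONCLUSIONS

Structured PCs with negative parameters lose their latent variables, but over finite domains they retain exact sampling in polylogarithmic depth. The reason is an information bound, and the resulting sampler applies to any discrete model with conditional marginals.

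Several questions remain open. The optimal exponent of $I$ lies between $1/3$ and $1$, and the general-purpose sampler has a better guarantee once $I$ exceeds about $\sqrt n$. We do not treat continuous variables, and Theorem 4.1 does not cover signed circuits that are decomposable but unstructured. We have not optimized the logarithmic factors or evaluated the sampler empirically.

## A CIRCUITS

**Definition A.1** (Tensorized circuit)**.** A *tensorized structured-decomposable circuit* assigns a vector-valued function $\mathbf c_v(\mathbf x_v)$ to each node of a region tree. At a leaf, this function is a table. At an inner region,

$$\mathbf c_v=\mathbf W_v\big(\mathbf U_v\mathbf c_{v'}\odot\mathbf V_v\mathbf c_{v''}\big),$$

where $\odot$ is the entrywise product and each matrix is given as a product of a bounded number of sparsely stored matrices. The root computes a scalar $c(\mathbf x)$. The *width* is the largest dimension of any $\mathbf c_v$. The *size* $|c|$ counts units, table entries and stored matrix entries.

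This form includes element-wise layers, Kronecker layers and their squares. Every structured-decomposable circuit with univariate inputs takes this form with polynomial overhead, by making products binary and merging consecutive sums.

An *upward pass* evaluates all layers. A *downward pass* propagates a linear functional from each region to its children, holding the sibling's vector fixed, as in backpropagation. On a tree of height $h$, either pass has work $O(|c|)$ and depth $O(h\log|c|)$.

**Proposition A.1** (Balancing)**.** A circuit of width $r$ has an equivalent circuit of height $O(\log n)$, width at most $r^2$ and size $O(s)$, where $s=r|c|+nr^3$. It can be built with work $O(s)$ and depth $O(\log n\log s)$.

*Proof.* We use parallel tree contraction [Abrahamson et al., 1989]. A *rake* deletes a leaf and its non-root parent, and merges the three edges at that parent into one. A binary tree can be reduced to a root with two leaves in $O(\log n)$ stages of edge-disjoint rakes. The schedule is computable with linear work and logarithmic depth.

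Label each edge by a matrix-valued function of the variables it has absorbed, initially the identity. Consider raking a leaf $a$ with parent $u$ and sibling $b$, and let $\Lambda_a,\Lambda_u,\Lambda_b$ label the edges above them. Compute $\mathbf y=\Lambda_a\mathbf c_a$, apply the layer of $u$ to $\mathbf y$ and each column of $\Lambda_b$, and multiply the result by $\Lambda_u$. This gives the new label.

These are at most three bilinear layers on disjoint scopes, each with at most $r^2$ outputs. Their size is $O(r^3)$ plus $O(r)$ times the size of the layer of $u$. If $\Lambda_a$ or $\Lambda_u$ is still the identity, its step is skipped. If $\Lambda_b$ is still the identity, its step is linear and is absorbed into the next layer. Each stage adds at most three to the height, and the final tree needs at most three more layers. □

## B PROOFS

### B.1 EXACTNESS

A *decision tree* reads distinct variables one at a time. It chooses the next variable, or terminates, as a function of the values read so far. We call the list of variables and values read its *transcript*, and identify nodes of the tree with such lists.

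The following lemma expresses block verification as a stopping rule. The computation is essentially that of Sun et al. [2025].

**Lemma B.1.** Fix a deterministic decision tree and distributions $P\ll Q$. Write $\rho(\mathbf w)=P(\mathbf w)/Q(\mathbf w)$. The following two lists have the same law.

1. The output of Algorithm 2 on the transcript of a sample from $Q$.
2. The transcript of a sample from $P$, cut immediately after the first read for which $\ln\rho>\Theta$, if there is one. Here $\Theta\sim\mathrm{Exp}(1)$ is independent of the sample.

*Proof.* Regard $s$ and $\mu$ as functions of the node $\mathbf w$. Let $\rho^*(\mathbf w)\ge1$ be the maximum of $\rho$ over all prefixes of $\mathbf w$, including the empty one. Induction gives

$$s(\mathbf w)=\rho(\mathbf w)/\rho^*(\mathbf w).\tag{1}$$

In particular, $s$ vanishes once $P(\mathbf w)=0$, so arbitrary answers to undefined conditionals have no effect.

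We claim that, given that the draft passes through $\mathbf w$, this node or a later one is marked with probability $s(\mathbf w)$. This holds at terminal nodes. At any other node, backward induction shows that a strictly later node is marked with probability

$$\sum_aQ(a\mid\mathbf w)\,s(\mathbf wa)=\sum_a\min\{Q(a\mid\mathbf w),\,s(\mathbf w)P(a\mid\mathbf w)\}=s(\mathbf w)-\mu(\mathbf w).$$

The marking rule then makes $\mathbf w$ the last marked node with probability exactly $\mu(\mathbf w)$. This proves the claim. Since $s=1$ at the root, some node is marked.

It follows that the algorithm outputs $\mathbf wa$ by redrawing after $\mathbf w$ with probability

$$Q(\mathbf w)\big(s(\mathbf w)P(a\mid\mathbf w)-Q(a\mid\mathbf w)\big)_+=P(\mathbf wa)\left(\frac1{\rho^*(\mathbf w)}-\frac1{\rho^*(\mathbf wa)}\right).$$

It accepts a complete transcript $\mathbf w$ with probability $Q(\mathbf w)s(\mathbf w)=P(\mathbf w)/\rho^*(\mathbf w)$. Now $\Pr[e^\Theta\ge y]=1/y$ for $y\ge1$. Hence these are the probabilities that the second process is cut at $\mathbf wa$, and that it ends at $\mathbf w$ without a cut. □

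**The reading process.** Fix $\mathbf z$ with $p(\mathbf z)>0$, and give each inner region an independent threshold $\Theta_v\sim\mathrm{Exp}(1)$. Define a randomized decision tree read$(v)$ as follows.

- At a leaf, read the variable if it is free.
- At an inner region, run read$(v')$ and then read$(v'')$. After every single read, let $\mathbf w$ be the list read so far within $v$. Interrupt the call if

$$\ln\frac{p(\mathbf w\mid\mathbf z_v)}{p(\mathbf w_{v'}\mid\mathbf z_{v'})\,p(\mathbf w_{v''}\mid\mathbf z_{v''})}>\Theta_v.\tag{2}$$

When (2) occurs, we say that $v$ *halts*.

**Lemma B.2.** The output of sweep$(v,\mathbf z)$ has the law of the transcript of read$(v)$ on a sample from $p(\mathbf X_v\mid\mathbf z_v)$.

*Proof.* We use induction on $v$. The claim is immediate at leaves. At an inner region, let $P$ and $Q$ be as in Algorithm 1. We have $P\ll Q$, because an assignment of positive probability has positive marginals.

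By induction and independence, the draft has the law of the transcript of "read$(v')$, then read$(v'')$" on a sample from $Q$. Algorithm 2 depends on the children only through the draft, so we may suppose the draft was generated in this way. Condition on the thresholds strictly below $v$, which makes the decision tree deterministic. The left side of (2) is $\ln\rho(\mathbf w)$, so Lemma B.1 gives the claim. □

Now draw a single hidden $\mathbf X\sim p$ and repeatedly run read(root) on it. Each time, use fresh thresholds and let $\mathbf z$ consist of all values read in earlier runs. Every decision depends only on thresholds and on values already read. Therefore, at any step, the law of $\mathbf X$ given the history is $p$ conditioned on the values read.

By Lemma B.2, the successive partial assignments in this process have the same joint law as in Algorithm 1. Each sweep reads at least the leftmost free variable, so $T\le n$. The final assignment is $\mathbf X$. **Algorithm 1 is therefore exact**, and it remains to bound $T$ in the reading process.

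### B.2 THE NUMBER OF SWEEPS

We run $n$ sweeps, of which those after $T$ are empty. Let $\mathcal F_t$ be the history of thresholds and values read through sweep $t$. At the moment when $X_i$ is read, define for every region $v\ni X_i$

$$a_i=p(X_i\mid\text{all values read earlier}),\qquad b_i^v=p(X_i\mid\text{all values in }v\text{ read earlier}).$$

Here "earlier" includes previous sweeps. Both numbers are almost surely positive. Set

$$D_{v,t}=\sum_{\substack{X_i\in v\\ \text{read in sweep }t}}\ln\frac{a_i}{b_i^v},\qquad G_{v,t}=1-\mathbb E\big[e^{-D_{v,t}/2}\mid\mathcal F_{t-1}\big],\qquad B_v=\sum_{t=1}^nG_{v,t}.$$

Given the thresholds and the earlier reads, $a_i$ is the true conditional probability of the value being read. Thus $b_i^v/a_i$ has conditional mean at most one. Running products of these ratios are supermartingales, and so are their square roots. In particular, $0\le G_{v,t}<1$.

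By the chain rule, the left side of (2) is the sum of $\ln(b_i^v/b_i^{y})$ over the reads made so far in this call, where $y$ is the child of $v$ containing $X_i$. Once a region halts, none of its variables is read in the rest of that sweep. Hence

$$u\text{ halts in sweep }t\quad\Longrightarrow\quad D_{u',t}+D_{u'',t}-D_{u,t}>\Theta_u.\tag{3}$$

We first bound the total budget $B_v$ of a region.

**Lemma B.3** (Information budget)**.** For every region $v$ there are positive random variables $M_v,N_v$, each of mean at most one, such that

$$B_v\le\tfrac12\iota_v(\mathbf X)+\ln M_v+\tfrac12\ln N_v.$$

*Proof.* Let

$$M_v=\prod_{t=1}^n\frac{e^{-D_{v,t}/2}}{1-G_{v,t}}.$$

Each factor has mean one given $\mathcal F_{t-1}$, so $\mathbb E[M_v]=1$. Since $G\le-\ln(1-G)$,

$$B_v\le\ln M_v+\tfrac12\sum_tD_{v,t}.$$

All variables are eventually read, so the chain rule gives $\prod_{X_i\in v}b_i^v=p(\mathbf X_v)$. Put $A_v=\prod_{X_i\in v}a_i$ and $N_v=A_v/p(\mathbf X_v\mid\mathbf X_{\bar v})$. Then

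$$\sum_tD_{v,t}=\ln\frac{A_v}{p(\mathbf X_v)}=\iota_v(\mathbf X)+\ln N_v.$$

It remains to bound $\mathbb E[N_v]$. Fix all thresholds, so that the whole process is a deterministic decision tree, and fix $\mathbf x_{\bar v}$. Run the tree with the following answers. A variable outside $v$ gets its value in $\mathbf x_{\bar v}$. A variable in $v$ is drawn from $p$ conditioned on all previous answers. Abort if the answers ever have probability zero under $p$.

Whenever $p(\mathbf x_v,\mathbf x_{\bar v})>0$, this experiment produces $\mathbf x_v$ with probability $A_v(\mathbf x)$. Consequently, for the fixed thresholds,

$$\mathbb E[N_v]=\sum_{\mathbf x_{\bar v}}p(\mathbf x_{\bar v})\sum_{\mathbf x_v:\,p(\mathbf x)>0}A_v(\mathbf x)\le1.\qquad\square$$

Next we show that a region is unlikely to halt unless it, or one of its children, spends budget. For an inner region $u$, write $H_{u,t}=G_{u,t}+G_{u',t}+G_{u'',t}$.

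**Lemma B.4** (Cost of halting)**.** For every $\gamma\in(0,1)$,

$$\Pr[u\text{ halts in sweep }t\mid\mathcal F_{t-1}]\le\gamma+270\,H_{u,t}/\gamma.$$

*Proof.* Condition on $\mathcal F_{t-1}$ and on all thresholds of sweep $t$ except $\Theta_u$. For $v\in\{u,u',u''\}$, let $D_v(\theta)$ be the value of $D_{v,t}$ when $\Theta_u=\theta$. Define

$$g_v(\theta)=1-\mathbb E\big[e^{-D_v(\theta)/2}\big],\qquad g=g_u+g_{u'}+g_{u''},\qquad\bar g=\int_0^\infty g(\theta)e^{-\theta}\,d\theta.$$

Consider the sweep run with $\Theta_u=\infty$. Let $\sigma_\theta$ be the first read at which the left side of (2) for $u$ exceeds $\theta$, or the end of the sweep if there is none. These are bounded stopping times, non-decreasing in $\theta$.

The run with threshold $\theta$ agrees with this run through $\sigma_\theta$, and reads nothing in $u$ afterwards. Thus $e^{-D_v(\theta)}$ is the running product of the ratios $b_i^v/a_i$ in this run, stopped at $\sigma_\theta$. Optional stopping shows that $\mathbb E[e^{-D_v(\theta)}]\le1$, and that $g_v$ is non-negative and non-decreasing. The first fact gives

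$$\mathbb E\big[(1-e^{-D_v(\theta)/2})^2\big]\le2g_v(\theta).$$

If $u$ halts, then (3) gives $|D_v(\theta)|>\theta/3$ for one of the three regions. For that region,

$$|1-e^{-D_v(\theta)/2}|\ge1-e^{-\min(\theta,1)/6}\ge\min(\theta,1)/7.$$

By Markov's inequality, $u$ halts at threshold $\theta$ with probability at most $98\,g(\theta)/\min(\theta,1)^2$.

Monotonicity gives $g(\theta)\le g(1)\le e\bar g$ for $\theta\le1$. Integrating over $\Theta_u$ on $[0,\gamma]$, $[\gamma,1]$ and $[1,\infty)$ bounds the halting probability by

$$\gamma+98e\,\bar g\,(1/\gamma-1)+98\,\bar g\le\gamma+270\,\bar g/\gamma.$$

Averaging over the other thresholds turns $\bar g$ into $H_{u,t}$. □

*Proof of Theorem 3.1.* Exactness was shown in Appendix B.1. Fix a variable $X_j$, and let $T_j$ be the sweep in which it is read. Let $\mathcal A_j$ be the set of its at most $h$ inner ancestors.

If $X_j$ is free and is not read in a sweep, some region in $\mathcal A_j$ has halted. By Lemma B.4 with $\gamma=1/(4h)$, this has conditional probability at most

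$$\frac14+1080\,h\sum_{u\in\mathcal A_j}H_{u,t}.$$

Call sweep $t$ *easy for $j$* if the second term is at most $1/4$. This property is determined by $\mathcal F_{t-1}$. Let $Y_j$ count the easy sweeps that begin with $X_j$ free. Each of them reads $X_j$ with conditional probability at least $1/2$, so $\Pr[Y_j>k]\le2^{-k}$ for every integer $k\ge0$.

Every sweep that is not easy has $\sum_{u\in\mathcal A_j}H_{u,t}>1/(4320h)$. Therefore

$$T_j\le Y_j+4320\,h\sum_{u\in\mathcal A_j}(B_u+B_{u'}+B_{u''}).\tag{4}$$

Lemma B.3 and Jensen's inequality give $\mathbb E[B_v]\le\frac12\mathrm{MI}(\mathbf X_v;\mathbf X_{\bar v})$. Together with $\mathbb E[Y_j]\le2$, this proves part 3.

Taking the maximum over $j$ in (4) and applying Lemma B.3 gives

$$T\le\max_jY_j+12960\,h^2\Big(\tfrac12\iota(\mathbf X)+\ln\sum_vM_v+\tfrac12\ln\sum_vN_v\Big).$$

There are fewer than $2n$ regions, so each logarithm has mean at most $\ln(2n)$. The tail bound on $Y_j$ gives $\mathbb E[\max_jY_j]=O(\log n)$. This proves part 1.

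Finally, by Markov's inequality and a union bound, with probability at least $1-\delta$ both sums are at most $6n/\delta$ and $\max_jY_j\le\lceil\log_2(3n/\delta)\rceil$. This proves part 2. □

### B.3 FROM QUERIES TO CIRCUIT PASSES

*Proof of Proposition 4.1.* We use a classical fact about maximal correlation [Rényi, 1959]. After deleting zero rows and columns, consider the matrix

$$K(\mathbf x_v,\mathbf x_{\bar v})=\frac{p(\mathbf x)}{\sqrt{p(\mathbf x_v)\,p(\mathbf x_{\bar v})}}.$$

It has rank at most $r$. Its operator norm is at most one, because Cauchy–Schwarz gives $\mathbb E[f(\mathbf X_v)g(\mathbf X_{\bar v})]^2\le\mathbb E[f^2]\,\mathbb E[g^2]$ for all real $f,g$. Hence $\mathbb E[e^{\iota_v}]=\|K\|_F^2\le r$. By Jensen's inequality,

$$I\le\ln\sum_v\mathbb E[e^{\iota_v}]\le\ln(2nr).\qquad\square$$

*Proof of Theorem 4.1.* By Proposition A.1, we may assume height $h=O(\log n)$, width at most $r^2$ and size $O(s)$.

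For every region $v$, the value $c(\mathbf x)$ is linear in $\mathbf c_v(\mathbf x_v)$, with coefficients that depend only on $\mathbf x_{\bar v}$. The rank across $(v,\bar v)$ is therefore at most the width. This also holds with complex parameters, since a real matrix has the same rank over $\mathbb R$ and $\mathbb C$. By Proposition 4.1 and Theorem 3.1, the expected number of rounds is $O(\log^3n\log(nr))$. It suffices to implement each round with work $O(s)$ and depth $O(\log n\log s)$.

A variable is marginalized by summing its leaf table. One initial upward and downward pass, with all variables marginalized, gives for each region a linear functional $\mathbf o_v$ such that

$$\mathbf o_v(\mathbf c_v(\mathbf x_v))=\sum_{\mathbf x_{\bar v}}c(\mathbf x).$$

Consider a call to Algorithm 2 at $v$. Perform two upward passes within the subtree of $v$:

- an *old* pass, which fixes $\mathbf z_v$ and marginalizes the rest;
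- a *new* pass, which also fixes the draft.

Then propagate $\mathbf o_v$ downwards. When entering a left child, use the old vector of its sibling. When entering a right child, use the new vector of its sibling.

At a free leaf $X_i$, apply the resulting functional to the leaf vector of a value $a$. Up to the partition function, this gives the joint probability of $\mathbf z_v$, the draft values to the left of $i$, and $X_i=a$. Drafts are ordered from left to right, so normalizing yields all the conditionals $P_k$. If a normalizer is zero, we use any distribution. The same computation started at $v'$ and $v''$ yields all the $Q_k$.

Regions at the same depth have disjoint subtrees. All queries of a round thus cost a constant number of passes. By (1), the numbers $s_k$ are obtained by parallel prefix products and prefix maxima. These scans, the marks and the redraws need work $O(s)$ and depth $O(\log s)$ per round. □

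### B.4 HARDNESS FOR A FIXED SEED

*Proof of Proposition 2.1.* Evaluating a Boolean circuit is $\mathsf P$-complete [Ladner, 1975]. Take such a circuit with fan-in at most two, treat its inputs as constant gates, and number the gates $1,\dots,n$ topologically. Let $f_t(\mathbf x)=1$ if $x_t$ equals the result of applying gate $t$ to its predecessors' values in $\mathbf x$, and $f_t(\mathbf x)=-1$ otherwise.

Each $f_t$ depends on at most three variables. Hence $c=n+\sum_tf_t$ is a signed mixture of $O(n)$ factorized components, and it can be constructed in logarithmic space.

Under the uniform distribution, $f_t$ has mean zero given $\mathbf x_{<t}$, and $f_t^2=1$. For $p\propto c^2$, it follows that

$$p(\mathbf x_{\le t})\ \propto\ \Big(n+\sum_{k\le t}f_k(\mathbf x)\Big)^2+(n-t).$$

Since $n+\sum_{k<t}f_k>0$, the value of $x_t$ with $f_t=1$ has conditional probability greater than $1/2$. Inverse transform sampling with seed $1/2$ selects this value. The output therefore lists the values of all gates. □

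## C RELATED WORKS

**Parallel sampling from marginals.** Anari et al. [2024] obtained $\tilde O(n^{2/3})$ rounds for arbitrary distributions, together with the lower bound used above. Anari et al. [2025] improved the upper bound to $\tilde O(\sqrt n)$ by building speculative proposals from the target's own oracle, a principle we also use. Approximate samplers for masked diffusion models have guarantees in terms of total correlation or its dual [Chen et al., 2025]. Both quantities are linear in $n$ already for $n/2$ independent adjacent pairs of equal uniform bits. That distribution has constant information width.

**Speculative decoding.** Drafting values and verifying them in parallel is the method of Leviathan et al. [2023] and Chen et al. [2023]. Hierarchies of draft models appear in Spector and Ré [2023], and Algorithm 2 is due to Sun et al. [2025]. Our contribution is the recursion over regions with drafts restricted to their own scopes, together with its analysis through information width. The exponential martingale in Lemma B.3 follows standard arguments that bound Hellinger error by a log-likelihood ratio [Barron and Cover, 1991, Zhang, 2006].

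**Divide-and-conquer samplers.** Markov chains with explicit states can be sampled in parallel by doubling [Teng, 1995]. This needs non-negative transitions, which signed circuits lack. Divide-and-conquer sequential Monte Carlo [Lindsten et al., 2017] also merges independent proposals along a tree, but returns a weighted particle approximation.

**Tensor networks and shallow quantum circuits.** Ferris and Vidal [2012] sample tensor networks exactly through sequential conditionals. Koenig and Tomamichel [2026] sample one-dimensional brickwork circuits of depth $D$ exactly in parallel time $\operatorname{poly}(2^D)\log n$, with $n\operatorname{poly}(2^D)$ real operations. Their bound is better than ours for constant $D$. Corollary 4.1 makes the parallel time polynomial in $D$, so it stays polylogarithmic, with polynomial work, for all $D=O(\log n)$.
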